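# The Price of Locality in Submodular Task Assignment When Tasks Share at Most One Agent

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study agents that each select one admissible task, where the utility of a task is a monotone submodular function of the agents selecting it. Qu, Brown and Li showed that local information and local communication suffice for an efficiency ratio of $1/(1+\kappa)$, where $\kappa$ is the curvature. We determine the best possible ratio on the class of instances in which any two tasks have at most one admissible agent in common. It is $1-\gamma\kappa$ for an explicit constant $\gamma=0.2180\ldots$, hence about $0.782$ in the worst case. A randomized auction comes within $\varepsilon$ of this ratio in expectation. Its number of rounds depends only on $\varepsilon$ and the maximum degree, and its local computation may be exponential in that degree. Conversely, when the degree is a sufficiently large constant, exceeding the ratio by $\varepsilon$ takes $\Omega(\log n)$ rounds on networks of $n$ nodes, even with unlimited computation. It is also NP-hard for a central coordinator.

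## 1 Introduction

In the multi-agent task assignment problem, every agent selects one task from its admissible set. Each task earns a submodular utility from the agents it receives, and the goal is to maximize the total utility. Examples include assigning satellites to locations and sensors to regions. Qu, Brown and Li [1] consider agents that know the utility functions of their admissible tasks and communicate only with agents that share a task. Their distributed greedy algorithm has efficiency ratio $1/(1+\kappa)$, and this analysis is tight.

That result measures one algorithm. It leaves open how much efficiency is lost to locality itself. The familiar barrier $1-1/e$ does not answer this question. It arises from the cost of querying an unknown function, whereas here each utility is known in full to the few agents that can affect it.

We answer the question for *linear* instances, in which any two tasks have at most one admissible agent in common. Equivalently, the agent–task graph has no cycle of length four. The utilities are arbitrary monotone submodular functions and may differ from task to task. The answer is $1-\gamma\kappa$, where $\gamma=0.2180\ldots$ is defined in Section 2.3.

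- With maximum degree $\Delta$, an expected ratio of $1-\gamma\kappa-\varepsilon$ is attained in $O(\varepsilon^{-2}\Delta\log\Delta)$ rounds, whatever the size of the network.
- For large constant $\Delta$, the ratio $1-\gamma\kappa+\varepsilon$ requires $\Omega(\log n)$ rounds and is NP-hard to attain centrally.

On linear instances of bounded degree, a randomized polynomial-time coordinator therefore has the same threshold as a constant-round protocol, unless NP = RP. Our algorithmic guarantee does not cover instances with larger overlaps.

### 1.1 Related Work

The centralized problem is known as submodular welfare maximization, with agents as items and tasks as bidders. With polynomially many value queries, the optimal ratio is $1-1/e$ [2,3], and $1-\kappa/e-\varepsilon$ is attainable under curvature $\kappa$ [4]. Consensus-based versions of continuous greedy appear in [5,6]. Their running times depend on the network.

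Feige and Vondrák [7] went beyond $1-1/e$ using demand queries, and Wu and Liu [8] improved the ratio to $0.64443$. We know of no better published guarantee for linear instances. For utilities that depend on constantly many agents, Dobzinski and Vondrák [9] proved NP-hardness above $1-1/(2e)\approx0.816$. The constant $0.782$ already occurs in [7], in an integrality gap example for the configuration LP. Our hard utilities follow that example, and, as in [9], we combine them with Feige's coverage construction [10].

Several other ingredients are borrowed. They are multiplicative weights [11], the Poisson clock argument of [12], the curvature decomposition of [4], the description of an auction by its interim winning probabilities [13], and lower bounds from indistinguishable neighborhoods [14]. Yoshida [15] related constant-time algorithms to LP gaps for constraint satisfaction. Our main contribution is a rounding scheme that attains the exact constant for *every* fractional solution of a linear instance, whether its entries are small or large.

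## 2 Problem Formulation and Preliminaries

### 2.1 Problem Formulation

Each agent $a$ has an admissible task set $\mathcal T_a$, and we write $\mathcal A_\tau=\{a:\tau\in\mathcal T_a\}$. An assignment gives each task $\tau$ a set $R_\tau\subset\mathcal A_\tau$, with these sets pairwise disjoint. Its utility is $\sum_\tau U_\tau(R_\tau)$, and OPT is the maximum utility. The admissible pairs form a bipartite graph with $n$ nodes and degrees at most a known bound $\Delta\ge2$.

**Assumption 1** *The instance is linear: $|\mathcal A_\tau\cap\mathcal A_{\tau'}|\le1$ whenever $\tau\ne\tau'$.*

Nodes have unique identifiers and know those of their neighbors. Each task knows its own utility function. In each round, adjacent nodes exchange messages. Message size and local computation are unrestricted. A task can be simulated by its lowest-numbered agent, so up to a constant factor in rounds this is the communication structure of [1]. The efficiency ratio of a randomized algorithm is its expected utility divided by OPT.

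### 2.2 Submodular Utility Function

Write $f(a\mid S)=f(S\cup\{a\})-f(S)$.

**Assumption 2** *Each $U_\tau:2^{\mathcal A_\tau}\to\mathbb R$ is nondecreasing and submodular, with $U_\tau(\emptyset)=0$. Its curvature is at most $\kappa$, meaning that $U_\tau(a\mid S)\ge(1-\kappa)U_\tau(\{a\})$ for $a\notin S$.*

For $x\in[0,1]^{\mathcal A_\tau}$, let $U_\tau^+(x)$ be the maximum of $\mathbb E\,U_\tau(S)$ over random sets $S$ with marginals $x$. This function is concave. By monotonicity and LP duality,

$$U_\tau^+(x)=\min_{g\ge0}\Big[g\cdot x+\max_S\Big(U_\tau(S)-\sum_{a\in S}g_a\Big)\Big].\tag{1}$$

Some minimizer has $g_a\le U_\tau(\{a\})$ for all $a$, because lowering $g_a$ to this value leaves the inner maximum unchanged.

### 2.3 The Constant and the Sampling Distribution

Let $u(z)=-\ln(1-e^{-z})=\sum_{i\ge1}e^{-iz}/i$, and let $L$ be the unique positive solution of $\int_0^Lu=L$. Put $\lambda=e^{-L}$, $u_0=u(L)$, $\gamma=u_0(1-\lambda)$ and $\rho=1-\gamma$. Numerically,

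$$L\approx1.37360,\quad \lambda\approx0.25319,\quad u_0\approx0.29195,\quad\rho\approx0.78197.$$

Let $K$ be a positive integer with distribution

$$\pi_k=\Pr[K=k]=\sum_{i\ge1}\frac1{i^2L}\cdot\frac{e^{-iL}(iL)^k}{k!}.\tag{2}$$

These numbers sum to $\frac1L\int_0^Lu=1$, and $\pi_1=u_0$. Given $K$, let $(m_1,\dots,m_K)$ be uniform on the probability simplex. For $x\in(0,1]$, let $Y=\sum_tm_tB_t$, where the $B_t$ are independent Bernoulli$(x)$ variables.

For $q\in[0,1]$, write $w=-\ln(1-q)$ and define

$$\Phi_x(K,y,q)=\begin{cases}yq,&K=1,\\ y(1-e^{-w/y}),&K\ge2,\ w<Ly,\\ (1-\lambda)y+\lambda x\,(1-e^{-(w-Ly)/x}),&K\ge2,\ w\ge Ly.\end{cases}$$

The following lemma is proved in Appendix A.

**Lemma 1** *For every $x\in(0,1]$ there is an explicit randomized ranking rule that maps $(K,Y)$ to a number $V$ with the following properties. The unconditional distribution of $V$ is uniform on $[0,1]$, and $q=\mathbb E[V^{(1-x)/x}\mid K,Y]$ satisfies $\mathbb E\,\Phi_x(K,Y,q)\ge\rho x$.*

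## 3 A Distributed Auction Algorithm

### 3.1 The Algorithm

Let $\eta=\varepsilon/2$ and $T=\lceil\eta^{-2}\Delta\ln\Delta\rceil$. Agent $a$ sets $G_a=\max_{\tau\in\mathcal T_a}U_\tau(\{a\})$. Agents with $G_a=0$ contribute nothing and are ignored. The algorithm has four stages.

1. **Price adjustment.** Each agent gives weight 1 to each admissible task. The following steps are repeated for $j=1,\dots,T$.
   - Agent $a$ normalizes its weights to a probability vector $(x^j_{a\tau})_\tau$.
   - Task $\tau$ returns a minimizer $g^j_\tau$ of (1) at $x^j_\tau$, with $g^j_{a\tau}\le U_\tau(\{a\})$.
   - Agent $a$ multiplies the weight of $\tau$ by $1+\eta g^j_{a\tau}/G_a$.

   Let $x$ be the average of $x^1,\dots,x^T$.
2. **Sampling.** Task $\tau$ finds a distribution $\mathcal D_\tau$ attaining $U_\tau^+(x_\tau)$. It draws its own $K$ and $m$ as in Section 2.3, and independent sets $S_1,\dots,S_K\sim\mathcal D_\tau$. It puts $Y_{a\tau}=\sum_tm_t\mathbf 1[a\in S_t]$.
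3. **Bidding.** For each $a\in\mathcal A_\tau$, the task applies the ranking rule for $x_{a\tau}$ to $(K,Y_{a\tau})$, using fresh randomness. It obtains $V_{a\tau}$ and sends $a$ the bid $V_{a\tau}^{1/x_{a\tau}}$.
4. **Selection.** Each agent selects the task with the highest bid.

**Information and communication.** Different tasks use independent randomness. Every message is one number sent along an admissible pair. No node needs to know $n$ or $\kappa$.

**Theorem 1** *Let $\varepsilon\in(0,1)$.*

*(a) Under Assumptions 1 and 2, the algorithm stops after $O(\varepsilon^{-2}\Delta\log\Delta)$ rounds and has efficiency ratio at least $1-\gamma\kappa-\varepsilon$.*

*Moreover, for each $\kappa\in(0,1]$ there are constants $\Delta$ and $c>0$ for which the following hold on instances of degree at most $\Delta$ that satisfy Assumptions 1 and 2.*

*(b) No randomized algorithm using at most $c\ln n$ rounds guarantees the ratio $1-\gamma\kappa+\varepsilon$ for all large $n$. This holds even if the nodes know $n$ and share random bits.*

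*(c) It is NP-hard to approximate OPT within the ratio $1-\gamma\kappa+\varepsilon$, with the utilities given as explicit tables.*

**Remark 1** The order $\log n$ in (b) is optimal. In $O(\varepsilon^{-1}\log n)$ rounds one can form random clusters of diameter $O(\varepsilon^{-1}\log n)$, so that each task is clustered with all its agents with probability at least $1-\varepsilon$ [16]. Solving each cluster exactly gives ratio $1-\varepsilon$.

**Remark 2** For fixed $\Delta$ and $\varepsilon$, part (a) also gives a randomized polynomial-time algorithm. Round $x$ to a fixed grid, truncate $K$, and discretize the bids so that each selection changes with probability at most $\varepsilon/\Delta$. Since $\sum_aG_a\le\Delta\,\mathrm{OPT}$, as shown below, the additional loss is $O(\varepsilon)\mathrm{OPT}$.

### 3.2 Proof of Theorem 1

#### 3.2.1 Proof of the bound

We use two lemmas, one for the first stage and one for the auction.

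**Lemma 2** $\sum_\tau U_\tau^+(x_\tau)\ge(1-\varepsilon)\mathrm{OPT}$.

**Proof** Let $x^*$ be the indicator vector of an optimal assignment in which every agent is assigned. Compare the final total weight of agent $a$ with the final weight of its optimal task, using $z-z^2\le\ln(1+z)\le z$ for $z\ge0$. This gives

$$\sum_jg_a^j\cdot\big((1-\eta)x_a^*-x_a^j\big)\le\frac{G_a\ln\Delta}{\eta}.$$

Sending every agent to its best singleton task earns at least $\sum_aG_a/\Delta$, so $\sum_aG_a\le\Delta\,\mathrm{OPT}$. By concavity and (1),

$$(1-\eta)\mathrm{OPT}\le\sum_\tau U_\tau^+((1-\eta)x_\tau^*)\le\sum_\tau U_\tau^+(x_\tau^j)+g^j\cdot\big((1-\eta)x^*-x^j\big).$$

Average over $j$. The last term averages to at most $\eta\,\mathrm{OPT}$, and concavity finishes the proof. □

**Lemma 3** *Under Assumption 1, let $R_\tau$ be the set of agents that select $\tau$. Then $\Pr[a\in R_\tau]=x_{a\tau}$. Every nondecreasing submodular $f$ on $\mathcal A_\tau$ with $f(\emptyset)=0$ satisfies*

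$$\mathbb Ef(R_\tau)\ge\rho\,\mathbb E_{S\sim\mathcal D_\tau}f(S).$$

**Proof** We drop the subscript $\tau$ and condition on this task's $K,m,S_1,\dots,S_K$.

A rival $\tau'$ bids less than $b$ for agent $a$ with probability $b^{x_{a\tau'}}$, and these exponents sum to $1-x_a$. Hence $a$ selects $\tau$ with conditional probability

$$q_a=\mathbb E[V^{(1-x_a)/x_a}\mid K,Y_a].$$

Its mean is $x_a$, which proves the first claim. By Assumption 1, different agents of $\tau$ have disjoint sets of rivals. Their selections are therefore conditionally independent. This is the only use of Assumption 1.

For $s\ge0$, define a distribution $\mathcal E_s$ on sets.

- If $K=1$, it is concentrated on $S_1$.
- If $K\ge2$ and $s<L$, it gives weight $m_t$ to $S_t$.
- If $K\ge2$ and $s\ge L$, it is $\mathcal D_\tau$.

Fix an order of the agents, and let $S^{<a}$ be the part of $S$ that precedes $a$. For $S\sim\mathcal E_s$, put

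$$y_a(s)=\Pr[a\in S],\qquad b_a(s)=\mathbb E\big[\mathbf 1[a\in S]\,f(a\mid S^{<a})\big].$$

With $w_a=-\ln(1-q_a)$, define a cutoff $c_a\in[0,\infty]$ according to the three cases in the definition of $\Phi$:

$$c_a=w_a,\qquad c_a=w_a/Y_a,\qquad c_a=L+(w_a-LY_a)/x_a.$$

In every case $\int_0^{c_a}y_a\le w_a$.

Let $J_s=\{a:c_a>s\}$. Let $W_s$ contain each $a\in J_s$ independently with probability $1-\exp(-\int_s^{c_a}y_a)$, and put $\phi(s)=\mathbb Ef(W_s)$. By monotonicity, the conditional expectation of $f(R_\tau)$ is at least $\phi(0)$. For an independent $S\sim\mathcal E_s$, submodularity and monotonicity give, for almost every $s$,

$$\begin{aligned}-\phi'(s)&=\sum_{a\in J_s}y_a(s)\,\mathbb Ef(a\mid W_s)\\&\ge\mathbb Ef\big(W_s\cup(S\cap J_s)\big)-\phi(s)\ \ge\ \sum_{a\in J_s}b_a(s)-\phi(s).\end{aligned}$$

Multiplying by $e^{-s}$ and integrating, we obtain

$$\phi(0)\ge\sum_a\int_0^{c_a}e^{-s}b_a(s)\,ds.\tag{3}$$

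Let $v_a=\mathbb E_{S\sim\mathcal D_\tau}[f(a\mid S^{<a})\mid a\in S]$, so that $\sum_ax_av_a=\mathbb E_{S\sim\mathcal D_\tau}f(S)$. The cutoff $c_a$ depends only on $K$, $m$ and the indicators $\mathbf 1[a\in S_t]$. Conditioned on these alone, the term of $a$ in (3) has expectation $v_a\Phi_{x_a}(K,Y_a,q_a)$. By Lemma 1, its overall expectation is at least $\rho x_av_a$. Summing over $a$ proves the lemma. □

To prove (a), write $U_\tau=f+\ell$ with $\ell(S)=(1-\kappa)\sum_{a\in S}U_\tau(\{a\})$. The function $f$ is nondecreasing and submodular, and $f\le\kappa U_\tau$. By Lemma 3, for $S\sim\mathcal D_\tau$,

$$\mathbb EU_\tau(R_\tau)\ge\rho\,\mathbb Ef(S)+\mathbb E\ell(S)=\mathbb EU_\tau(S)-\gamma\,\mathbb Ef(S)\ge(1-\gamma\kappa)U_\tau^+(x_\tau).$$

Sum over the tasks and apply Lemma 2. □

#### 3.2.2 Proof of the tightness of the bound

From now on $\eta>0$ is a constant much smaller than $\varepsilon$.

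A *peak system* has $M$ tasks and $dM$ agents. Each $\mathcal A_\tau$ is the disjoint union of $r$ sets of size $d$, called the peaks of $\tau$. With $p_P=|A\cap P|/d$ and $P$ ranging over these peaks, the utility is

$$U_\tau(A)=\kappa\Big(1-\prod_P(1-p_P)\Big)+(1-\kappa)\sum_Pp_P.$$

It satisfies Assumption 2, and continues to do so if agents are deleted.

The system is *perfect* if one can choose one peak per task so that the chosen peaks partition the agents. In that case $\mathrm{OPT}\ge M$. It is *$\eta$-spread* if, for every $m\ge0$, any $mM$ peaks cover at most a fraction $1-e^{-m}+\eta$ of the agents.

**Lemma 4** *An $\eta$-spread system has $\mathrm{OPT}\le(1-\gamma\kappa+\eta)M$.*

**Proof** Define

$$C(p)=\int_0^p\min\Big(1,\frac\lambda{1-s}\Big)ds=\lambda p+\int_0^{1-\lambda}\frac{\lambda\,(p-\theta)_+}{(1-\theta)^2}\,d\theta.$$

We claim that

$$1-\prod_P(1-p_P)\le1-\lambda-\lambda L+\sum_PC(p_P).\tag{4}$$

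If all $p_P\le1-\lambda$, this is the tangent bound $1-e^{-W}\le1-\lambda+\lambda(W-L)$ at $W=-\sum_P\ln(1-p_P)$. Raising a coordinate beyond $1-\lambda$ increases the right side at rate 1 and the left side at rate at most 1. This proves (4).

Fix an assignment, and let $p_P$ be the fraction of peak $P$ that is assigned to its own task. Summing over all peaks, $\sum p_P\le M$. Applying the spread property to the peaks with $p_P>\theta$ gives

$$\frac1M\sum_P(p_P-\theta)_+\le\max_{m\ge0}(1-e^{-m}-\theta m)+\eta=\int_0^\infty(e^{-s}-\theta)_+\,ds+\eta.$$

Therefore $\frac1M\sum_PC(p_P)\le\eta+\int_0^\infty C(e^{-s})\,ds$. The last integral equals

$$\int_0^1C'(p)\ln\frac1p\,dp=\lambda\int_0^Lu+\lambda-(1-\lambda)u_0=\lambda L+\lambda-\gamma.$$

By (4), the product terms average at most $1-\gamma+\eta$ per task. The additive terms average at most 1. □

Next we remove short cycles. An *$(N,D)$ blow-up* of a peak system has tasks $(\tau,i)$ for $i\in[N]$ and agents $(a,j)$ for $j\in[ND]$. For each admissible pair $(a,\tau)$, choose a $D$-to-one map $\sigma_{a\tau}:[ND]\to[N]$. Put $(a,j)$ in the corresponding peak of the task $(\tau,\sigma_{a\tau}(j))$. The result is again a peak system, and it is perfect if the original is.

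Call the tuple $(\sigma_{a\tau})_{\tau\in\mathcal T_a}$ *good* if the following holds for all sets $B_\tau\subset[N]$. The fraction of indices $j$ with $\sigma_{a\tau}(j)\notin B_\tau$ for every $\tau$ is at least $\prod_\tau(1-|B_\tau|/N)-\eta$.

**Lemma 5** *Let the original system have degrees at most $k$. There is $D=D(k,\eta)$ such that, for every $N$:*

*(i) a uniformly random tuple is good with probability at least $1/2$;*

*(ii) if the original is $\eta$-spread and all tuples are good, then the blow-up is $2\eta$-spread;*

*(iii) for independent uniformly random good tuples and $l\le N/2$, the expected number of cycles of length $2l$ is at most $M(8Dk^2)^l$.*

**Proof** (i) For fixed sets $B_\tau$, the fraction in question has mean $\prod_\tau(1-|B_\tau|/N)$. Expose the at most $kND$ values of the maps one at a time. By a swapping argument, each exposure changes the conditional expectation of the count by at most 2. Azuma's inequality bounds the failure probability by $e^{-\eta^2ND/(8k)}$. For large $D$, a union bound over the at most $2^{kN}$ choices of sets suffices.

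(ii) Given $mMN$ peaks of the blow-up, select each original peak independently, with probability equal to the fraction of its copies that were chosen. By goodness, the covered fraction in the blow-up exceeds the expected covered fraction in the original by at most $\eta$. By concavity, the latter is at most $1-e^{-m}+\eta$.

(iii) A cycle projects to one of at most $Mk^{2l}$ closed walks, and each walk has at most $(N^2D)^l$ lifts. Under unconditioned maps, the $2l$ distinct edges of a lift are all present with probability at most $(2/N)^{2l}$. At most $l$ tuples are involved, so conditioning on goodness costs a factor of at most $2^l$. □

**Proof of (b).** Choose $r$ and $M$ with $1/r+r^2/M\le\eta$. We use two systems with the same parameters $M,r,d$. In both, every agent lies in exactly $r$ peaks.

- The first has one agent for each sequence of $r$ peaks from distinct tasks, and that agent belongs to those peaks. Any $mM$ peaks miss a fraction of at least $(1-m/r)^r-r^2/M\ge e^{-m}-\eta$ of the agents. This system is $\eta$-spread.
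- The second has tasks $\mathbb Z_M$ and agents $\mathbb Z_M\times[d]$. Agent $(s,j)$ lies in the $t$-th peak of task $s+t$, for $t=1,\dots,r$. The first peaks partition the agents, so this system is perfect.

Blow up both systems with the same $D$ and $N\to\infty$, so that $n=\Theta(N)$. Consider an algorithm with $T\le c\ln n$ rounds. If $c$ is small, Lemma 5 provides good blow-ups in which only $o(N)$ nodes are within distance $T+3$ of a cycle of length at most $2T+6$. Call the other tasks *typical*. Replace each agent on a four-cycle by an isolated task. Both instances are now linear and still have $n$ nodes.

Assign identifiers by a uniformly random permutation. A task knows its utility as a function of identifiers, so its peaks carry no labels. The neighborhood of radius $T+2$ of every typical task, in either instance, is the same tree with the same peak structure. Hence all typical tasks have the same expected utility $v$.

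Lemma 4, applied to the first instance, gives $v\le1-\gamma\kappa+2\eta+o(1)$. Task utilities are bounded by $r$. On the second instance, the algorithm therefore earns at most $MNv+o(N)$, while $\mathrm{OPT}\ge MN-o(N)$. For some assignment of identifiers, its ratio is below $1-\gamma\kappa+\varepsilon$. □

**Proof of (c).** We may decrease $\kappa$ slightly to make it rational. We use the following form of Label Cover hardness [10,17].

> For every $\delta>0$ there are an integer $r$ and a degree bound for which the following problem is NP-hard. The input is a biregular bipartite graph $(I,J,E)$ within that degree bound, with maps $\varpi_e:\mathbb Z_r\to\mathbb Z_r$ on its edges. A labeling $l$ satisfies $e=(z,v)$ if $\varpi_e(l(z))=l(v)$. One must distinguish the case in which some labeling satisfies every edge from the case in which none satisfies more than a fraction $\delta$.

Fix a large integer $h$. The agents are the tuples $(b,v,e_1,\dots,e_h,g)$, where $b\in\mathbb Z_r$, $v\in J$, each $e_i=(z_i,v)$ is an edge, and $g:\mathbb Z_r\to[h]$. Let $P(b,z,i,l)$ consist of the agents with first coordinate $b$, with $z_i=z$, and with $g(\varpi_{e_i}(l))=i$.

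The tasks are the triples $(z,i,s)\in I\times[h]\times\mathbb Z_r$. Task $(z,i,s)$ has the peaks $P(b,z,i,s+b)$ for $b\in\mathbb Z_r$. They are disjoint because their first coordinates differ. Each peak contains a fraction $1/(|I|hr)$ of the agents. We thus have a peak system of bounded degree.

Suppose that $l$ satisfies every edge. Choose the peaks $P(b,z,i,l(z))$. Each task has exactly one of them. Each agent lies in exactly one of them, namely the one with $i=g(l(v))$. So the system is perfect.

Suppose instead that no labeling satisfies more than a fraction $\delta$, and choose any $mM$ peaks. For a uniformly random agent, let $\Lambda_i$ be the set of labels $l$ for which $P(b,z_i,i,l)$ is chosen. Then $\mathbb E\sum_i|\Lambda_i|=hm$.

For $i\ne i'$, the probability that $|\Lambda_i|,|\Lambda_{i'}|\le B$ and that $\varpi_{e_i}(\Lambda_i)$ meets $\varpi_{e_{i'}}(\Lambda_{i'})$ is at most $B^2\delta$. To see this, fix $b$ and label each $z$ at random from its $i$-th list. Label each $v$ by projecting a random element of the $i'$-th list of a random neighbor. This labeling satisfies at most a fraction $\delta$ of the edges.

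If the projected lists are pairwise disjoint, a random $g$ leaves the agent uncovered with probability at least $(1-1/h)^{\sum_i|\Lambda_i|}$. By Jensen's inequality, the uncovered fraction is at least

$$(1-1/h)^{hm}-(1-1/h)^B-h^2B^2\delta.$$

The first term is at least $e^{-m}-1/h$. Choosing $h$, then $B$, then $\delta$ makes the system $\eta$-spread.

Finally, apply Lemma 5 with a constant $N$ so large that the expected number of four-cycles is at most $\eta MN$. Each good tuple ranges over a set of constant size. The method of conditional expectations therefore finds a blow-up with at most this many four-cycles in polynomial time. Delete one agent from each four-cycle. The resulting linear instance has $\mathrm{OPT}\ge(1-\eta)MN$ in the first case and $\mathrm{OPT}\le(1-\gamma\kappa+2\eta)MN$ in the second. □

## 4 Conclusion

When tasks share at most one admissible agent, the efficiency threshold for local algorithms is $1-\gamma\kappa$. On such instances of bounded degree, it is also the threshold for randomized polynomial time, unless NP = RP. With larger overlaps, a single rival can take several agents from a task at once, and the independence used in Lemma 3 fails. The two impossibility results still apply there, but we do not determine the threshold.

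## A Proof of Lemma 1

For $x=1$ we have $Y=q=\Phi_x=1$, so assume $x<1$. Notation introduced here is local to this appendix. Put

$$\bar x=1-x,\quad\alpha=x/\bar x,\quad\ell=-\ln\bar x,\quad P=1-u_0,\quad X=LY.$$

Note that $\rho=\lambda+P(1-\lambda)$ and $\mathbb E[Y;K\ge2]=Px$.

When $K=1$, the rank $V$ is uniform on $[0,u_0\bar x]$ if $Y=0$, and uniform on $[1-u_0x,1]$ if $Y=1$. These outcomes contribute

$$x\big(1-(1-u_0x)^{1/x}\big)=x(\lambda+\theta),\qquad\theta:=e^{-u_0}-(1-u_0x)^{1/x}\ge0,\tag{A.1}$$

to $\mathbb E\Phi_x$. It remains to distribute the ranks in $[u_0\bar x,1-u_0x]$ among the outcomes with $K\ge2$.

### A.1 The case $x\ge1/2$

With probability $Y$, draw $V$ uniformly from $[\bar x,1-u_0x]$. Otherwise draw it uniformly from $[u_0\bar x,\bar x]$. Then $V$ is uniform on $[0,1]$ overall, and $q=q_0+(q_1-q_0)Y$, where

$$q_0=\frac1P\int_{u_0}^1(s\bar x)^{1/\alpha}ds,\qquad q_1=\frac1P\int_{u_0}^1(1-sx)^{1/\alpha}ds.$$

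Both increase with $x$, since $\alpha^{-1}\ln(1-sx)=-s+\sum_{j\ge1}x^j\big(\frac{s^j}j-\frac{s^{j+1}}{j+1}\big)$.

First let $x\ge0.6$, so that $q_0>0.4$. Put $q'=\min(q_1,1-\lambda)$. The tangent at $y=1$ to the concave function $1-(1-q')^y$ has intercept at most $1-\lambda(1+L)<0.4$. Hence $q\ge1-(1-q')^Y$, and so $\Phi_x\ge q'Y$. If $q'=1-\lambda$, then (A.1) gives $\mathbb E\Phi_x\ge\rho x$. Otherwise

$$\mathbb E\Phi_x\ge x(1-\bar x^{1/x})\ge x(1-0.4^{5/3})>\rho x.$$

Now let $0.5\le x\le0.6$. For $K\ge2$,

$$\Phi_x=\max_{0\le w'\le\min(w,Ly)}\big[y(1-e^{-w'/y})+\lambda x(1-e^{-(w-w')/x})\big].$$

Thus $\Phi_x$ is jointly concave in $(y,w)$ and nondecreasing in $w$ and $x$. On each interval in the table below, replace $x$ by the left endpoint and $q_0,q_1$ by the listed lower bounds. Then $w''(y)\le1.25$, so $w(y)$ is at least its linear interpolant at $y=0,\frac14,\frac12,\frac34,1$, minus $0.01$. By concavity, a linear lower bound on $\Phi_x$ needs to be checked only at these five points.

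| $x$ | $q_0,\ q_1$ | Lower bounds on $\Phi$ at $(y,w(y)-0.01)$ | Linear bound |
|---|---|---|---|
| $[.5,.53]$ | .322, .677 | .067, .224, .372, .517, .673 | $.066(1-y)+.666y$ |
| $[.53,.6]$ | .345, .688 | .072, .230, .380, .527, .684 | $.072(1-y)+.678y$ |

The contribution (A.1) is at least $0.2706x$. A linear bound $a_0(1-y)+a_1y$ therefore gives $\mathbb E\Phi_x/x\ge0.2706+P(a_1+a_0\bar x/x)$. This exceeds $0.783$ on both intervals.

For the rest of the appendix, $x\le1/2$.

### A.2 The distribution of $X$

Let $\nu(z)=-u'(z)=1/(e^z-1)$, and put

$$k(z)=\nu(z)-\frac1z=-\frac12+\sum_{j\ge1}\frac{2z}{z^2+4\pi^2j^2}.$$

On $(0,L]$, the function $k$ is negative, increasing and concave. It satisfies $k'\le1/12$ and $z/13\le k(z)+1/2\le z/12$.

By (2), the distribution of $X$ can be described as follows. With weight $1/(i^2L)$, cut a circle of length $L$ by a Poisson process of rate $i$, discarding the outcome with no cuts. Mark each arc with probability $x$. Then $X$ is the total marked length.

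Fix $z\in(0,L)$, and put $A=\bar xz$ and $B=x(L-z)$. At rate $i$, the density of having exactly $j$ maximal marked intervals, of total length $z$, is

$$(i^2x\bar x)^j\,e^{-i(A+B)}\,\frac Lj\,\frac{(z(L-z))^{j-1}}{((j-1)!)^2}.$$

Let $Z$ have the semicircle law on $[-2,2]$, whose even moments are the Catalan numbers. Put $\xi=A+B-\sqrt{AB}\,Z$, which lies in $[0,L]$. Summing over $j$ and then $i$ shows that $X$ has density $\varphi(z)=x\bar x\,\mathbb E\nu(\xi)$ on $(0,L)$. The Catalan generating function gives $\mathbb E[1/\xi]=1/\max(A,B)$. Applying Jensen's inequality to $k$, we get

$$\varphi(z)\le\min\Big(\frac xz,\frac{\bar x}{L-z}\Big)+x\bar x\,k\big(z+x(L-2z)\big)\le\min\Big(\frac xz,\frac1L\Big).\tag{A.2}$$

The atoms of $X$ are $\Pr[X=0]=\frac1L\int_{xL}^Lu$ and

$$\Pr[X=L]=\frac1L\int_{\bar xL}^Lu=xu_0+\frac1L\int_{\bar xL}^L(t-\bar xL)\nu(t)\,dt.$$

Use $\nu(t)\le1/t+k(L)$ and $Lk(L)/2<-0.267$. This gives

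$$\Pr[X<L]\ge\bar x(1+\ell)-xu_0+0.267x^2.\tag{A.3}$$

The bounds on $k$ and (A.2) also give

$$\varphi(t)\le x\nu(t)+x^2\Big(\frac12+\frac{(L-2t)_+}{12}-\frac t{13}\Big).$$

The last two terms together have a nonpositive integral over every interval $[z,L]$. So for $0<z<L$,

$$F(z):=\Pr[X\le z]\ge\bar x(1+\ell)-xu(z)-x^2(0.42-z/2).\tag{A.4}$$

### A.3 A comparison of distributions

Let $H(t)=(1-e^{-t})^\alpha$ and $\Theta(z)=z-\min(z,x)/5$. We show that

$$F(z)\ge H(\Theta(z))\quad(0<z<L),\qquad\Pr[X<L]\ge H(L).\tag{A.5}$$

We will use the bound $x-\bar x\ell=\sum_{j\ge2}\frac{x^j}{j(j-1)}\le x^2(0.5+0.23x)$. It implies $\ell/\alpha\ge1-0.615x$.

**The range $z\ge1.25x$.** Put $t=z-x/5\ge1.05x$. Define

$$s=\ell-\alpha u(t),\qquad\psi=\bar x(e^s-1-s)/x^2,$$

so that $H(t)=\bar x(1+\ell)-xu(t)+x^2\psi$. Convexity of $\nu$ gives

$$u(t)-u(z)\ge\tfrac x5\,\nu(t+x/10)\ge x(0.1826/t-0.1).$$

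By (A.4), it suffices to prove

$$\psi\le E(t):=0.1826/t+t/2-0.52.\tag{A.6}$$

*Suppose that $s\ge0$.* Then $u_0\le u(t)\le1$, and so $t\ge0.45$. From $\alpha\ge\ell(1+x/2)$ we get $s\le\ell(1-u(t))(1-0.2x)$. Since $(e^s-1-s)/s^2$ is increasing,

$$\psi\le(1-u(t))^2(1-0.2x)^2(0.5+0.23x)\le0.51(1-u(t))^2.$$

The tangent at $t=1$ gives $1-u(t)\le0.582t-0.04$. Also $1/t\ge2-t+(t-1)^2/L$. With these substitutions, $E(t)-\psi$ is bounded below by a concave quadratic that is positive at $t=0.45$ and at $t=1.38$. This proves (A.6).

The same bound on $\psi$ holds at $t=L$, where $s\ge0$, and it gives $\psi<0.256$. Together with (A.3), this proves the second inequality in (A.5).

*Suppose that $s<0$.* Then $\psi\le(u(t)-\ell/\alpha)^2/(2\bar x)$. For $t\ge0.525$ this is less than $0.042$, whereas $E(t)\ge0.084$ for all $t>0$. For $t<0.525$, use $u(t)\le-\ln t+t/2$ and $x\le t/1.05$. It then suffices to show

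$$t(-\ln t-1+1.09t)^2\le(1-t)(0.365-1.04t+t^2).$$

On this range, the right side is decreasing and exceeds $0.22$ at $t=0.12$. The left side is at most $0.22$ and is decreasing for $t\ge0.12$. Consider the points

$$.12,\ .16,\ .19,\ .22,\ .25,\ .28,\ .31,\ .34,\ .38,\ .44,\ .525.$$

Direct evaluation shows that the left side at each point is smaller than the right side at the next. This proves (A.6).

**The range $z\le1.25x$.** For $c\in\{1,1.25\}$ and $z\le cx$, (A.2) gives

$$\varphi(z)\le b_c(x):=\frac{\bar x}{L-cx}-0.44x\bar x,$$

and $b_c$ decreases with $x$. For $c\in\{0.8,1.05\}$, the quantity $H'(cx)$ also decreases with $x$. Indeed, $\nu(t)\ge1/t-1/2$ gives

$$\frac d{dx}\ln H'(cx)\le\frac{(2-c/2)\bar x-u(cx)}{\bar x^2},$$

and the tangent to $u(1.05x)$ at $x=1/2$ shows that $u(cx)\ge u(1.05x)\ge1.6\bar x$. Evaluating at the endpoints therefore gives the following bounds.

| $x$ | $(0,.1]$ | $[.1,.2]$ | $[.2,.3]$ | $[.3,.4]$ | $[.4,.5]$ |
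|---|---|---|---|---|---|
| $H'(1.05x)\ge$ | .776 | .705 | .660 | .625 | .591 |
| $b_{1.25}(x)\le$ | .729 | .682 | .642 | .609 | .582 |
| $0.8H'(0.8x)\ge$ | .802 | .714 | .651 | .596 | .536 |
| $b_1(x)\le$ | .729 | .668 | .612 | .560 | .511 |

Since $\alpha\le1$, the function $H$ is concave. The table thus shows that $F-H\circ\Theta$ is nonincreasing on $(0,1.25x]$. It is nonnegative at $1.25x$, so (A.5) follows.

### A.4 The ranking rule for $x\le1/2$

**Construction.** Let $V_0$ be a uniform rank that is nondecreasing in $X$. Break ties at random, with the outcomes $K=1$ at the two ends as above. Put $Q_0=V_0^{1/\alpha}$, and redefine $\Theta(L)=L$. By (A.5), $Q_0\ge1-e^{-\Theta(X)}$. Hence there is $q_*\in[0,1)$ for which

$$q=\max\big(q_*,\,1-e^{-\Theta(X)}\big)\quad\text{satisfies}\quad\mathbb E[q;K\ge2]=\mathbb E[Q_0;K\ge2].\tag{A.7}$$

An outcome with $K\ge2$ and $Q_0>q_*$ keeps its rank with probability $(q-q_*)/(Q_0-q_*)$. All other outcomes with $K\ge2$ enter a pool. Each of them draws a fresh rank from the distribution of $V_0$ conditioned on entering the pool.

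The final rank $V$ is still uniform. By (A.7), the mean of $Q_0$ in the pool is $q_*$. Thus $\mathbb E[V^{1/\alpha}\mid K,Y]=q$ for $K\ge2$.

From now on, expectations are restricted to the event $K\ge2$, except in $\mathbb E\Phi_x$. Let $D=-\ln(1-q)-X$. The definition of $\Phi_x$ and (A.1) give

$$\mathbb E\Phi_x-\rho x=x\theta+\lambda(\mathrm{Gain}-\mathrm{Loss}),\tag{A.8}$$

where

$$\mathrm{Gain}=\mathbb E\,x(1-e^{-D_+/x}),\qquad\mathrm{Loss}=\mathbb E\,Y(e^{D_-/Y}-1).$$

The last integrand is zero when $Y=0$. Expanding $\ln(1-u_0x)$ shows that $0.0314x\le\theta\le0.0354x$. In particular, $x\theta/\lambda\ge0.124x^2$.

**The loss.** We have $D_-\le\min(X,x)/5$, and $D_-=0$ unless $0<X<L$. Write $\mathbb ED_-=\beta x^2$ and $\Pi=\Pr[0<X<L]$. Then $\beta\le\Pi/(5x)$. For $0\le r\le L/5$ we have $e^r-1-r\le0.55r^2$. So (A.2) yields

$$\mathrm{Loss}\le\beta x^2+\frac{0.55L}{25}\int_0^\infty\frac{\min(z,x)^2}z\min\Big(\frac xz,\frac1L\Big)dz\le(\beta+0.04)x^2,$$

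since the integral equals $x^2(3/2+\ln L)/L$.

**The gain.** Let $J=\mathbb E(1-e^{-X})$. When $K\ge2$, the arc lengths have intensity $\sum_ie^{-iz}\,dz=\nu(z)\,dz$ on $(0,L)$. So the numbers $p_t=1-e^{-Lm_t}$ have intensity $dp/p$ on $(0,1-\lambda)$. Given the arcs, the mean of $e^{-X}$ is $\prod_t(1-xp_t)$. Jensen's inequality gives $J\le P(1-e^{-b/P})$, where

$$b=\sum_{j\ge1}\frac{((1-\lambda)x)^j}{j^2}\le(1-\lambda)x+0.1395x^2+0.06x^3.$$

Using $1-e^{-s}\le s-s^2/2+s^3/6$, we obtain

$$J\le(1-\lambda)x-0.254x^2+0.07x^3.$$

The function $(u_0\bar x)^{1/x}/x$ increases on $(0,1/2]$, so it is at most $0.0427$. By (A.7),

$$\mathbb Eq=x\big[1-\lambda-\theta-(u_0\bar x)^{1/x}\big]\ge(1-\lambda)x-0.0781x^2.$$

Put $\delta=q-(1-e^{-X})=e^{-X}(1-e^{-D})$ and $R=\mathbb E\delta_+$. We have $\delta_-\ge D_--(1-e^{-X})D_-$. The event $X=L$, on which $D_-=0$, contributes at least $(1-\lambda)\pi_2x^2\ge0.173x^2$ to $J$. Consequently,

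$$R=\mathbb Eq-J+\mathbb E\delta_-\ge\mathbb Eq-J+\beta x^2-\frac x5(J-0.173x^2)\ge(\beta+0.026)x^2.$$

Let $P_0=\Pr[K\ge2,X=0]$. Then $\delta_+\le q_*$ and $R\ge P_0q_*$, so $\delta_+\le R/P_0$. Also $1-e^{-D_+/x}\ge1-(1-\delta_+)^{1/x}$. The function $s\mapsto1-(1-s)_+^{1/x}$ is concave and vanishes at zero. It follows that

$$\mathrm{Gain}\ge P_0x\big[1-(1-R/P_0)_+^{1/x}\big].$$

**The final inequality.** Put $\mu=P_0/x$. By (A.8) and the bounds above, it remains to show that

$$\mu\Big[1-\Big(1-\frac{x(\beta+0.026)}\mu\Big)_+^{1/x}\Big]\ge\beta-0.084.\tag{A.9}$$

The atoms computed in A.2 give

$$P_0=1-I(x)-u_0\bar x,\qquad\Pi=I(x)+I(\bar x)-1,\qquad I(x):=\frac1L\int_0^{xL}u.$$

Both $P_0=\sum_{k\ge2}\pi_k\bar x^k$ and $\Pi/x$ decrease with $x$. For the latter, note that $\Pi=\sum_k\pi_k(1-x^k-\bar x^k)$ is concave and vanishes at zero.

Suppose that $x\le0.3$. Then $P_0\ge0.199$. From $u(t)\le-\ln t+t/2$ we get $\Pi\le I(x)-u_0x\le x(0.494-\ln x)$. Therefore

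$$\frac{(\beta+0.026)^2}{2\mu}\le\frac{x(0.624-\ln x)^2}{50\cdot0.199}\le\frac{4e^{-1.376}}{9.95}<0.11.$$

The left side of (A.9) is at least $\beta+0.026-(\beta+0.026)^2/(2\mu)$, so (A.9) holds.

Suppose finally that $0.3\le x\le0.5$. The left side of (A.9) is nondecreasing in $\mu$ and in $x$, and its slope in $\beta$ is at most 1. On each interval below, it therefore suffices to use the smallest $x$, the smallest $\mu$ and the largest $\beta$.

| $x$ | $\beta\le$ | $\mu\ge$ | Left side at these values, at least | Right side |
|---|---|---|---|---|
| $[.30,.35]$ | .322 | .465 | .265 | .238 |
| $[.35,.40]$ | .291 | .330 | .227 | .207 |
| $[.40,.45]$ | .264 | .235 | .192 | .180 |
| $[.45,.50]$ | .239 | .167 | .156 | .155 |

This proves (A.9) and completes the proof of Lemma 1. □
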